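# An Exact Test for Treatment by Covariate Interactions with Exponentially Many Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Qian, Chakraborty, Maiti and Cheung (2019) test for treatment by covariate interactions through the most informative marginal regression, and calibrate the test as the sample size $n$ grows with the number of covariates $p$ fixed. We give a finite-sample calibration under the same null hypothesis, which only requires the errors to be uncorrelated with the treatment terms. For data with a known bound, our p-value is exactly uniform for every $n$ and $p$. Exactness has no asymptotic cost. Under the null and under every alternative, the p-value differs by $o_P(1)$ from the one given by the Gaussian limit, for arbitrarily correlated covariates, when $\log^3p\,\log^2n=o(n)$. The test retains the $\sqrt{2\log p/n}$ detection threshold when $\log p\,\log^2n=o(n)$. We also obtain finite-sample error control along the whole forward stepwise path, and a doubly robust version.

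*Key words and phrases:* Double robustness; Exact test; Forward stepwise testing; High-dimensional inference; Martingale; Personalized medicine.

## 1. Introduction

A treatment can be tailored to patients only if its effect varies with something that is measured. Trials often record many candidate effect modifiers, and a claim that one of them matters must account for the search that found it.

Building on McKeague and Qian (2015), Qian, Chakraborty, Maiti and Cheung (2019; henceforth QCMC) select the covariate with the strongest marginal interaction. Their main theorem gives the non-regular limit law of its coefficient for fixed $p$. They obtain a p-value from that law or from the $m$-out-of-$n$ bootstrap, and repeat the test in a forward stepwise manner. They leave open the case of diverging $p$ and the control of errors over the whole path.

Related tests now allow $p$ to grow (Luedtke and van der Laan, 2018; Hill, 2026; Nakamura and Emoto, 2026). For maxima of sums of bounded vectors with arbitrary covariance, the Gaussian approximation has worst-case error of order $(\log^3p/n)^{1/2}$ (Chernozhukov, Chetverikov, Kato and Koike, 2026; He and Cheng, 2026). Under spectral and Cramér conditions, an iterated wild bootstrap for self-normalized maxima has error $O\{\log^6(np)/n^2\}$ (Das, 2026). These guarantees are approximate, and they deteriorate as $p$ grows.

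Finite-sample guarantees exist in other settings. Randomization tests of heterogeneity (Ding, Feller and Miratrix, 2016; Guo, Lee and Toulis, 2025) need a stronger null hypothesis, such as a constant individual effect. Gossner and Schlag (2013) give conservative tests for regressions with bounded outcomes. For a single bounded mean, finite-sample validity is compatible with Gaussian efficiency (Romano and Wolf, 2000; Martinez-Taboada and Ramdas, 2026). The closest result to ours is *Leave-One-Out Testing by Betting* (2026), whose scalar test has exact size and agrees asymptotically with the $z$-test.

In this paper we construct a p-value that is exactly uniform under the null hypothesis of QCMC, whatever $p$ is, and that agrees asymptotically with the Gaussian p-value for exponentially large $p$. To our knowledge, no earlier test has both properties. The main step is a bound showing that a maximum of $p$ sums can be reproduced by a martingale transform of the summands, with an error of order $\log p\,\log n$. The bound needs no condition on their mean or covariance.

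Several ideas are borrowed. Reproducing a Gaussian test by betting goes back to Shafer and Vovk (2001); see also Koning and van Meer (2025) and Voráček and Orabona (2025). Choosing a bet by simulating the future is the random playout of online learning (Rakhlin, Shamir and Sridharan, 2012). Bounding the information in a maximizer by its entropy is familiar from Russo and Van Roy (2016). He and Cheng (2026) use log-concavity to control Taylor errors by an information quantity, and our Lemma 1 is a derivative-free relative of that step.

Section 2 describes the test and states the main results. Section 3 treats the stepwise path, Section 4 treats observational studies, and Section 5 discusses limitations. Assumptions are listed in Appendix A and proofs are given in the Supplementary Materials.

## 2. Exact Marginal Screening for Randomized Trials

### 2.1 The hypothesis and the statistic

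We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$ has known propensity $q_0(X)$. With $W=A-q_0(X)$, the model of QCMC is
$$Y=h_0(X)+(\alpha_0+X^\top\beta_0)A+\epsilon, \tag{2.1}$$
where $h_0$ is unknown and $\epsilon$ has mean zero and is uncorrelated with $W$ and $WX$.

Fix a set $J$ of covariates already in the model; the initial test has $J=\emptyset$. Let $\tilde\phi$ be any fixed guess at $E(Y\mid X)$, possibly fitted on other data. Put $\tilde X_J=(1,X_J^\top)^\top$ and
$$R=Y-\tilde\phi(X),\qquad V=W\tilde X_J\in\mathbb R^d,\qquad U=WX_{J^C},\qquad O=(R,V^\top,U^\top)^\top .$$
In this section $p$ is the dimension of $U$. Since $E(W\mid X)=0$, the hypothesis $\beta_{0,J^C}=0$ implies
$$H_0:\quad E\{V(R-V^\top\lambda)\}=0\ \text{ and }\ E\{U(R-V^\top\lambda)\}=0\quad\text{for some }\lambda\in\mathbb R^d .$$
This is the only consequence of (2.1) that we use in this section.

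Write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, and let $D=EVV^\top$. Let $\tilde R=R-V^\top\lambda$ and $\tilde U_k=U_k-V^\top\gamma_k$ be the population residuals from regression on $V$. Define
$$\sigma_k^2=E\tilde U_k^2,\qquad \zeta=(\tilde U_k\tilde R/\sigma_k)_{k\le p},\qquad \mu=E\zeta,\qquad\Sigma=\mathrm{Cov}(\zeta).$$
Then $H_0$ says that $\mu=0$. With $\check R$ and $\check U_k$ the sample residuals and $\mathbb P_n$ the sample average, let
$$T_n=\sqrt n\,\max_k|\mathbb P_n\check U_k\check R|\big/(\mathbb P_n\check U_k^2)^{1/2}.$$
The maximizer is the covariate selected by QCMC. When the covariates are scaled so that $\mathbb P_n\check U_k^2=1$, $T_n$ is their statistic $\sqrt n|\hat\theta_n|$. Their null limit, with $\Sigma$ known, gives the p-value
$$P^\circ=1-\Psi_0(T_n),\qquad\text{where }\ \Psi_t(c)=\Pr(\|Z+t\sqrt n\mu\|\le c),\quad Z\sim\mathcal N(0,\Sigma).$$

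### 2.2 Construction of the p-value

We divide $(0,1)$ into $N$ equal bins and give each bin mass $1/N$. Bets that are fair under $H_0$ then move the mass toward the bin containing the bootstrap p-value. The tuning parameters are an integer $N\ge2$ and a resolution $\delta>0$. Put $m=\lceil n/N\rceil$, $s=\sqrt{N-1}$ and $\ell=\lceil n^{1/3}\rceil$.

**Step 1 (pilot).** Compute the sample versions $\hat D,\hat\lambda,\hat\gamma_k,\hat\sigma_k$ from the first $m$ patients. For every patient set
$$u_{ik}=(U_{ik}-V_i^\top\hat\gamma_k)/\hat\sigma_k,\qquad z_i=(V_i^\top,\ R_i-V_i^\top\hat\lambda)^\top,\qquad \xi_i=u_i(R_i-V_i^\top\hat\lambda).$$
The entries of $u_i$, $z_i$ and $\hat D^{-1}V_i$ are linear forms in $O_i$. Let $\kappa$ be the largest $\ell_1$-norm of their coefficient vectors. If they are undefined or $\kappa>\log n$, return an independent uniform variable.

**Step 2 (playout).** For $i>m$, draw independent $b_i\sim\mathrm{Bernoulli}(1/N)$ and $g_i\sim\mathcal N(0,1)$. Patient $i$ is a *reference* patient if $b_i=1$ and a *test* patient otherwise. For $m\le i\le n$ let
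$$S_i^*=\sum_{j\le i}\xi_j+\sum_{j>i}b_j(1+sg_j)\xi_j,\qquad t_i^*=\|S_i^*\|/\sqrt n. \tag{2.2}$$
Let $E^*$ and $P^*$ integrate over the $g_j$ only. Let $v(y)$ be the first signed coordinate vector, in a fixed ordering, with $v(y)^\top y=\|y\|$. For $c\in\delta\mathbb Z$, put $G_c(t)=\min\{1,(t-c)_+/\delta\}$ and
$$Q_i(c)=E^*G_c(t_i^*),\qquad H_i(c)=\frac{E^*\{v(S_i^*)1(c<t_i^*\le c+\delta)\}}{\delta\sqrt n}.$$
Extend $Q_i$ and $H_i$ to all real $c$ by linear interpolation. For $0<a<N$, let $c_a$ be the smallest solution of $Q_m(c)=a/N$. Put $c_0=\infty$ and $c_N=-\infty$, where $Q_i$ equals $0$ and $1$ respectively and $H_i=0$.

**Step 3 (bets).** Group the test patients, in order, into batches $\mathcal B_1,\mathcal B_2,\dots$ of size $d\ell$, leaving out any remainder. Split each batch into $d$ parts of size $\ell$. Let $\Gamma_j$ be the $d\times(d+1)$ matrix whose $l$th row is the average of $(\hat D^{-1}V_i)_l\,z_i^\top$ over part $l$ of $\mathcal B_j$. For every batch but the last, and $1\le a\le N$, define
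$$\rho_j(c)=\sum_{i\in\mathcal B_j}\{H_{i-1}(c)^\top u_i\}z_i,\qquad \Delta_{j,a}=\det\begin{pmatrix}\Gamma_{j+1}\\ \rho_j(c_a)^\top-\rho_j(c_{a-1})^\top\end{pmatrix}.$$
The determinant eliminates the nuisance parameter $\lambda$ exactly.

**Step 4 (output).** If a bound $\|O\|\le B$ is known, let
$$\bar\Delta=\max\Big\{\frac1{4N^2},\ \frac{2d\ell\,(d+1)!\,(\kappa B)^{2d+2}}{\delta\sqrt n}\Big\}.$$
Otherwise let $\bar\Delta=1/(4N^2)$. Start from $M_{-1}=M_0=(1/N,\dots,1/N)$ and put
$$M_j=M_{j-1}+(1-1/N)\chi_j\Delta_j,\qquad \chi_j=1\{\min_aM_{j-2,a}\ge2\bar\Delta\}.$$
Let $M$ be the final vector. Choose bin $a$ with probability $M_a$, or uniformly if $M$ has a negative entry. Draw $\hat P$ uniformly from $((a-1)/N,\,a/N)$.

### 2.3 Size and power

Our first result describes $\hat P$ under the null hypothesis.

**Theorem 1.** *Suppose $H_0$ holds.*

*(i) If $\|O\|\le B$ almost surely and this bound is used in Step 4, then*
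$$\Pr(\hat P\le\alpha)=\alpha\qquad\text{for all }\alpha\in[0,1],\ n,\ p,\ d,\ N\text{ and }\delta .$$

*(ii) Suppose no bound is used, and $\max_jE|O_j|^k\le B_k<\infty$ for every $k$, where $j$ ranges over coordinates. If $N\le\log n$ and $\delta\ge n^{-1/6+\eta}$ with $\eta>0$, then for every $q>0$,*
$$\sup_\alpha|\Pr(\hat P\le\alpha)-\alpha|\le Cn^{-q}.$$
*The constant depends only on $q,\eta,d$ and $(B_k)$, and in particular not on $p$.*

**Remark 1.** Some restriction on the tails is necessary, by the argument of Bahadur and Savage (1956). Take any alternative and multiply $Y$ by $-(1-\eta)/\eta$ with probability $\eta$. The new law has $E(Y\mid X,A)=0$, and the law of the sample moves by at most $n\eta$ in total variation. Hence a level $\alpha$ test of the unrestricted null has power at most $\alpha$. Known bounds are available for genotypes and for rating scales such as those analysed by QCMC.

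The next two results show that exactness has no asymptotic cost. The law of $O$ may change with $n$ and need not satisfy $H_0$. Write $L=\log(2p)$ and $w=E\|Z\|$, so that $w\le C\sqrt L$ under our assumptions.

**Theorem 2.** *Suppose (A1)–(A3) in Appendix A hold and $\delta w\to0$. Then*
$$\hat P-P^\circ\to0\quad\text{in probability.}$$
*Such tuning parameters exist if $p$ is bounded. For bounded data they exist whenever*
$$w\,L\log n=o(\sqrt n),\qquad\text{and in particular whenever}\qquad \log^3p\,\log^2n=o(n). \tag{2.3}$$

**Remark 2.** The two tests therefore reach the same decision on the same data with probability tending to one, unless $P^\circ$ concentrates at the nominal level. For fixed $p$ this requires only fourth moments. For growing $p$, $\Sigma$ may be singular.

**Remark 3.** An exact p-value can agree with $P^\circ$ only where the Gaussian approximation is valid. For sums of bounded vectors, the error of that approximation has sharp order $wL/\sqrt n$ (Chernozhukov et al., 2026). The first condition in (2.3) is within one factor $\log n$ of this limit. We have not removed that factor.

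The test remains powerful far beyond this range.

**Theorem 3.** *Suppose (A1), (A2b) and (A3) hold, $p\to\infty$ and $\delta=o(\sqrt L)$. Such tuning parameters exist whenever $\log p\,\log^2n=o(n)$. Let $\bar\sigma^2=\max_k\Sigma_{kk}$. If, for some fixed $\eta>0$,*
$$\|\mu\|\ge(1+\eta)\,\bar\sigma\sqrt{2\log p/n},$$
*then $\hat P\to0$ in probability.*

The constant $\sqrt2$ is that of the detection boundary for one nonzero mean among $p$ independent normal variables.

## 3. Error Control Along the Stepwise Path

Let $\hat P_J$ and $P_J^\circ$ be the p-values for a proper subset $J$ of the covariates, and let $J_0$ be the support of $\beta_0$. Theorem 1 concerns a fixed $J$, whereas forward selection chooses $J$ from the data. Fithian, Taylor, Tibshirani and Tibshirani (2015) handle this in parametric models by conditioning on the selection. With exact p-values, the closure principle of Marcus, Peritz and Gabriel (1976) suffices. Define
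$$\tilde P_J=\max_{I\subseteq J}\hat P_I ,$$
and add a further covariate to $J$ only when $\tilde P_J\le\alpha$.

**Theorem 4.** *Assume model (2.1).*

*(i) If the data have a known bound, then for all $n$ and $p$,*
$$\Pr(\tilde P_J\le\alpha\ \text{ for some }J\supseteq J_0)\le\alpha .$$
*Thus, for any selection rule and any path length, the procedure continues after all interacting covariates have entered with probability at most $\alpha$.*

*(ii) Suppose the law of $(X,A,Y)$ is fixed, $J_0$ is a proper subset, the entries of $W(1,X^\top)$ are linearly independent, and Theorem 2 applies to every $J$. Then $\tilde P_J\to0$ for $J\not\supseteq J_0$, and $\tilde P_{J_0}-P^\circ_{J_0}\to0$, in probability.*

Part (ii) shows that the adjustment is asymptotically free in the setting of QCMC. It requires $2^{|J|}$ tests at the set $J$.

## 4. A Doubly Robust Version

Suppose now that $q_0$ is unknown. Let $\tilde q$ be a given working propensity and put $W=A-\tilde q(X)$. Let $f(X)$ be a finite vector of functions whose span contains the entries of $\tilde q(X)\tilde X_J$. Apply Section 2.2 with
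$$R=Y,\qquad V=(W\tilde X_J^\top,\ f(X)^\top)^\top,\qquad U=WX_{J^C}.$$

**Theorem 5.** *Suppose that the data have a known bound, that (2.1) holds with $E(\epsilon\mid X,A)=0$, and that $\beta_{0,J^C}=0$. If $\tilde q=q_0$, or if $h_0$ lies in the span of $f$, then $\hat P$ is exactly uniform.*

The coefficients of $h_0$ need not be known. The result does not cover a misspecified $h_0$ combined with a propensity that is only consistently estimated, a case that QCMC treat asymptotically for fixed $p$.

## 5. Discussion

The size error of the marginal screening test can be removed altogether, in any dimension, with no asymptotic loss of power in nearly the whole range of the Gaussian approximation.

The p-value uses auxiliary randomization, although Theorem 2 shows that its effect vanishes in the limit. The constants in Step 4 are conservative, so the procedure may place no bets at moderate sample sizes. We report no numerical study, and practical tuning remains open. The proof of Theorem 1 uses only that the bets are predictable and satisfy $\|H_i\|_1\le1/(\delta\sqrt n)$. Simulating $E^*$, or changing the bets within these constraints, therefore leaves the size unchanged.

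Two further questions are whether the factor $\log n$ in (2.3) can be removed, and whether Theorem 2 extends to growing $d$.

## Appendix A. Assumptions of Theorems 2 and 3

**(A1)** The dimension $d$ is fixed. The smallest eigenvalue of $D$, all $\sigma_k^2$ and all $\Sigma_{kk}$ are bounded away from zero.

**(A2)** Either (a) $p$ is bounded, $\|O\|^4$ is uniformly integrable, and no bound is used in Step 4; or (b) $\|O\|\le B$ for a constant $B$, which is used in Step 4.

**(A3)** $N\to\infty$ and $N^4r_n\le\delta\le\sqrt L$, where
$$r_n=n^{-1/6}+\frac{L\log n}{\sqrt n}+\tau_n,\qquad \tau_n^4=E\{\|O\|^41(\|O\|>n^{1/8})\}.$$

Under (A2a), $\tau_n\to0$. Under (A2b), $\tau_n=0$ for large $n$. Since $w^3\le CwL$, condition (2.3) then gives $wr_n\to0$. The existence claims in Theorems 2 and 3 follow by taking $\delta=N^4r_n$ with $N\to\infty$ slowly enough.

## Supplementary Materials

### S1. Known results

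We use the following facts. The letter $C$ denotes constants that may change from line to line.

**(F1)** Integrating some variables out of a log-concave function leaves a log-concave function (Prékopa, 1973).

**(F2)** Martingale differences $d_i\in\mathbb R^q$ satisfy
$$E\max_k\Big\|\sum_{i\le k}d_i\Big\|^2\le C\log(2q)\sum_iE\|d_i\|^2 .$$
This follows from Doob's inequality and the 2-smoothness of $\ell_r$ with $r=\max(2,\log q)$ (Pinelis, 1994).

**(F3)** Let $X_i\in\mathbb R^p$ be i.i.d. and centered, with unit variances and $\|X_i\|\le B$. Let $Z$ be centered normal with the same covariance. Then the probabilities of any rectangle under $n^{-1/2}\sum_iX_i$ and $Z$ differ by at most $CB\,E\|Z\|\log(ep)/\sqrt n$ (Chernozhukov et al., 2026, Corollary 1).

**(F4)** If $Z$ is centered normal with variances at least $c_1>0$, then $\Pr(\|Z+y\|\in I)\le4|I|\,E\|Z\|/c_1$ for every vector $y$ and bounded interval $I$ (He and Cheng, 2026, Lemma 3.1, applied to $(Z,-Z)$).

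**(F5)** If $G$ is a symmetric function of $n$ i.i.d. variables, its conditional expectation given $k$ of them has variance at most $(k/n)\mathrm{Var}(G)$ (Hoeffding, 1948).

Let $\mathcal F_j$ be generated by the pilot sample, all the $b_i$, the reference patients and the batches $\mathcal B_1,\dots,\mathcal B_j$. Given $\mathcal F_0$, the test patients are i.i.d. and the $c_a$ are fixed. For a test patient $i$, $H_{i-1}$ depends only on $\mathcal F_0$ and the earlier test patients. Write $E_0$ for expectation given $\mathcal F_0$, and let $u,z,\xi$ refer to a generic test patient.

### S2. Proof of Theorem 1

We may assume that Step 1 does not return a uniform variable. Let $\lambda$ be as in $H_0$ and put $\nu=((\hat\lambda-\lambda)^\top,1)^\top$. Then $z_i^\top\nu=R_i-V_i^\top\lambda$. Since $u_i$ is linear in $(V_i,U_i)$, $H_0$ gives
$$E_0(\Gamma_{j+1})\nu=0,\qquad E\{\rho_j(c_a)^\top\nu\mid\mathcal F_{j-1}\}=0 .$$

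Given $\mathcal F_{j-1}$, the $d+1$ rows of the matrix defining $\Delta_{j,a}$ are independent. By multilinearity, $E(\Delta_{j,a}\mid\mathcal F_{j-1})$ is the determinant of the matrix of conditional means. That matrix annihilates $\nu\ne0$, so its determinant is zero.

The vector $M_{j-2}$, and hence $\chi_j$, is $\mathcal F_{j-1}$-measurable. Therefore $EM_a=1/N$. Linearity in the last row gives $\sum_a\Delta_{j,a}=0$, so $\sum_aM_a=1$.

Suppose that all $|\Delta_{j,a}|\le\bar\Delta$. If $\chi_j=1$, then $M_{j,a}\ge M_{j-2,a}-2\bar\Delta\ge0$. If $\chi_j=0$, then $M_j=M_{j-1}$. By induction, $M$ is nonnegative.

(i) The entries of $\Gamma_{j+1}$ are at most $(\kappa B)^2$ in absolute value. Those of the last row are at most $2d\ell(\kappa B)^2/(\delta\sqrt n)$. Hence $|\Delta_{j,a}|\le\bar\Delta$, and each bin is chosen with probability $EM_a=1/N$.

(ii) Minkowski's inequality and the conditional independence of the rows give
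$$(E|\Delta_{j,a}|^k)^{1/k}\le C_k(\log n)^{2d+2}\ell/(\delta\sqrt n)\le C_k'n^{-\eta/2}.$$
Let $\mathcal E$ be the event that $M$ has a negative entry. On $\mathcal E$ we have $\max_{j,a}|\Delta_{j,a}|>1/(4N^2)$. Bin $a$ is chosen with probability $1/N-E\{(M_a-1/N)1_{\mathcal E}\}$. The distance from uniformity is therefore at most
$$nN\,E\big(\max_{j,a}|\Delta_{j,a}|\,1_{\mathcal E}\big)\le(nN)^2(4N^2)^{k-1}\max_{j,a}E|\Delta_{j,a}|^k .$$
Taking $k$ large proves the claim. ∎

### S3. Reproducing a maximum by a martingale transform

**Lemma 1.** *Let $\pi(x)$, $x\in\mathbb R$, be a finite probability vector whose entries are log-concave in $x$. For $g\sim\mathcal N(0,1)$ put*
$$\bar\pi=E\pi(g),\qquad h(x)=\sum_k\{\pi_k(x)^{1/2}-\bar\pi_k^{1/2}\}^2,\qquad h=Eh(g).$$
*There are vectors $\pi^0,\pi^1$ with $\|\pi^1\|_1\le C\sqrt h$ such that $r(x)=\|\pi(x)-\pi^0-x\pi^1\|_1$ satisfies*
$$\sup_{|x|\le1}r(x)+\int r(x)\Pr(g>|x|)\,dx\le Ch .$$

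*Proof.* For $a,b\ge0$ and $0<t<1$,
$$ta+(1-t)b-a^tb^{1-t}\le(\sqrt a-\sqrt b)^2 .$$
Indeed, the left sides for $t$ and $1-t$ are nonnegative and add to at most $a+b-2\sqrt{ab}$.

By log-concavity, the $k$th entry of $t\pi(x)+(1-t)\pi(y)-\pi\{tx+(1-t)y\}$ is thus at most $\{\pi_k(x)^{1/2}-\pi_k(y)^{1/2}\}^2$. The entries sum to zero, so the $\ell_1$-norm is twice the sum of their positive parts. Hence
$$\|t\pi(x)+(1-t)\pi(y)-\pi\{tx+(1-t)y\}\|_1\le4\{h(x)+h(y)\}. \tag{S.1}$$

Take $x_0\in[-2,-1]$ and $x_1\in[1,2]$, and consider the affine function that agrees with $\pi$ at these points. By (S.1), its error on $[x_0,x_1]$ is at most $4\{h(x_0)+h(x_1)\}$. For $x$ outside this interval, apply (S.1) to the three points $x_0,x_1,x$. The error at $x$ is at most
$$2(|x|+2)\{h(x_0)+h(x_1)+h(x)\}.$$
By the Cauchy–Schwarz inequality, the slope has $\ell_1$-norm at most $\{2h(x_0)+2h(x_1)\}^{1/2}$.

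Now average this affine function over $x_0$ and $x_1$, drawn from the standard normal law conditioned on their intervals. Then $Eh(x_0)$ and $Eh(x_1)$ are at most $8h$. The result follows because $(|x|+2)\Pr(g>|x|)$ is bounded by a constant times the normal density. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be i.i.d. and independent of $b_i,g_i$, which are drawn as in Step 2. For a fixed $y_0$ and $0\le i\le n$, let*
$$S_i^*=y_0+\sum_{j\le i}\xi_j+\sum_{j>i}b_j(1+sg_j)\xi_j .$$
*Let $\mathcal C\subset\mathbb R$ be finite and put $\Lambda=\log\{2p(|\mathcal C|+1)\}$. Define $F_c(y)=(\|y\|-c)_+$ and $f_c(y)=v(y)1(\|y\|>c)$. For any $K>0$, with $\tau^2=E\{\|\xi_1\|^21(\|\xi_1\|>K)\}<\infty$,*
$$E\max_{c\in\mathcal C,\,k\le n}\Big|E^*F_c(S_k^*)-E^*F_c(S_0^*)-\sum_{i\le k}(1-b_i)\,\xi_i^\top E^*f_c(S_{i-1}^*)\Big|\le CN\{K\Lambda\log(en)+\tau\sqrt{n\Lambda}\},$$
*where $C$ is absolute.*

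*Proof.* Label each $y\in\mathbb R^p$ by $v(y)$ and by the interval $(c,c']$ between consecutive points of $\mathcal C\cup\{\pm\infty\}$ that contains $\|y\|$. There are at most $e^\Lambda$ labels. The points with a given label form a convex set, on which every $f_c$ is constant. Also, $f_c$ is a subgradient of the convex function $F_c$.

*One step.* Fix $i$ and put $Y^*=S_i^*-\xi_i$. Let $\pi(x)$ be the $P^*$-law of the label of $Y^*+(1+sx)\xi_i$. Its entries are log-concave by (F1). Let $h_i\le2$ be the quantity $h$ of Lemma 1 for this $\pi$.

The convex function $\psi(t)=E^*F_c(Y^*+t\xi_i)$ has subgradient $\dot\psi(t)=\xi_i^\top E^*f_c(Y^*+t\xi_i)$. The value $\dot\psi(1+sx)$ is a linear form in $\pi(x)$ with coefficients bounded by $\|\xi_i\|$. By Lemma 1, it is within $\|\xi_i\|r(x)$ of an affine function of $x$ whose slope $\eta_i(c)$ satisfies
$$\max_c|\eta_i(c)|\le C\|\xi_i\|\sqrt{h_i}.$$
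Since $s\ge1$, the range $0\le t\le1$ corresponds to $|x|\le1$. Integrating,
$$\psi(1)-\psi(0)-\dot\psi(0)=\frac{\eta_i(c)}{2s}+O(\|\xi_i\|h_i),$$
$$E_g\psi(1+sg)-\psi(1)=sE_g\int_0^g\dot\psi(1+sx)\,dx=\frac{s\,\eta_i(c)}2+O(s\|\xi_i\|h_i).$$

We have $E^*F_c(S_i^*)=\psi(1)$. The previous value $E^*F_c(S_{i-1}^*)$ is $\psi(0)$ if $b_i=0$ and $E_g\psi(1+sg)$ if $b_i=1$. Since $1+s^2=N$, the $i$th increment of the expression in the lemma is
$$\frac{\eta_i(c)}{2s}(1-Nb_i)+O\{(1+sb_i)\|\xi_i\|h_i\}, \tag{S.2}$$
uniformly in $c$. Both $\eta_i$ and $h_i$ are functions of the $\xi$'s and of $b_{i+1},\dots,b_n$ only.

*Information.* Condition on all the $\xi$'s and $b$'s. Let $I_j$ be the mutual information between $g_j$ and the label of $S_{i-1}^*$. The $g_j$ are independent, so $\sum_{j\ge i}I_j$ is at most the entropy of the label, which is at most $\Lambda$. By exchangeability, these $n-i+1$ terms have the same expectation.

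Kullback–Leibler divergence dominates squared Hellinger distance, so $I_i\ge b_ih_i$. As $b_i$ is independent of $h_i$,
$$Eh_i\le N\Lambda/(n-i+1).$$
Splitting at $\|\xi_i\|=K$ and using $h_i\le2$ gives
$$\sum_iE\|\xi_i\|h_i\le KN\Lambda\log(en)+C\tau\sqrt{Nn\Lambda},\qquad \sum_iE\|\xi_i\|^2h_i\le K^2N\Lambda\log(en)+2n\tau^2 .$$

*Summation.* Since $E(1+sb_i)\le2$, the first bound controls the remainders in (S.2). Given the $\xi$'s, the leading terms in (S.2) are martingale differences in reverse time, and $E(1-Nb_i)^2=s^2$. Each partial sum is a difference of two tail sums. By (F2), their expected maximum over $c$ and $k$ is at most $C(\Lambda\sum_iE\|\xi_i\|^2h_i)^{1/2}$. The second bound completes the proof. ∎

### S4. Relating $\hat P$ to the bootstrap tail function

Assume (A1)–(A3). Then $N^4\sqrt{L/n}\to0$. Put $\Omega_j=O_jO_j^\top$, $\bar\Omega=E\Omega_1$, $n_i=i+(n-i)/N$ and $\theta=n_m/n\le3/N$. Define
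$$\varepsilon=\Big\|\frac1m\sum_{j\le m}\Omega_j-\bar\Omega\Big\|,\qquad \Theta^2=\frac1n\max_iE^*\Big\|\sum_{j\le i}\Omega_j+\sum_{j>i}b_j(1+sg_j)\Omega_j-n_i\bar\Omega\Big\|^2 .$$
Since $E\{b_j^2(1+sg_j)^2\}=1$, (F2) gives $\varepsilon=O_P(\sqrt{NL/n})$ and $\Theta=O_P(\sqrt L)$.

We work on the event that $\varepsilon$ is below a small constant. There the pilot estimates are within $C\varepsilon$ of their targets, and $\kappa\le C$. Let $\hat\mu=E_0\xi$. Because $EV\tilde R=0$ and $EV\tilde U_k=0$,
$$\|\hat\mu-\mu\|\le C(\varepsilon\|\mu\|+\varepsilon^2),\qquad\|E_0uz^\top\|\le\|\hat\mu\|+C\varepsilon\le C,\qquad\|E_0\Gamma_j-(I_d,0)\|\le C\varepsilon. \tag{S.3}$$

Each coordinate of $\xi_j$ and of $\zeta_j$ is a linear form in $\Omega_j$ with coefficients of bounded $\ell_1$-norm. The two sets of coefficients differ by at most $C\varepsilon$. With $\bar t_i=n_i\|\hat\mu\|/\sqrt n$, it follows that
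$$E^*(t_i^*-\bar t_i)^2\le C\Theta^2. \tag{S.4}$$
Let $Z_i^*$ be (2.2) with $\zeta_j$ in place of $\xi_j$. Then
$$n^{-1/2}E^*\|S_i^*-Z_i^*\|\le C\varepsilon\Theta+\sqrt n\|\hat\mu-\mu\| .$$
The same argument with the full-sample estimates compares $T_n$ with $\|Z_n^*\|/\sqrt n$. Thus
$$n^{-1/2}\max_iE^*\|S_i^*-Z_i^*\|+|T_n-t_n^*|=O_P\big(NL/\sqrt n+\sqrt{NL}\,\|\mu\|\big). \tag{S.5}$$

Finally, the definitions in Step 2 give, for every real $c$,
$$P^*(t_i^*\ge c+2\delta)\le Q_i(c)\le P^*(t_i^*>c-\delta),\qquad\|H_i(c)\|_1\le\frac{P^*(t_i^*\le c+2\delta)}{\delta\sqrt n}. \tag{S.6}$$

**Lemma 3.** *Under (A1)–(A3), with probability tending to one,*
$$Q_m(t_n^*+\delta)-1/N\le\hat P\le Q_m(t_n^*-2\delta)+1/N .$$

*Proof.* With probability tending to one, the right side of (S.4) is at most $NL$ and $\varepsilon\le N\sqrt{L/n}$. The pathwise bounds below hold on this event.

*The bets reproduce $Q_i$.* By (S.6) and Chebyshev's inequality, $|c_a-\bar t_m|\le2N\sqrt L$ for $0<a<N$. Hence $Q_i(c_a)$ and $H_i(c_a)$ involve only thresholds in
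$$\mathcal C=\delta\mathbb Z\cap[\bar t_m-3N\sqrt L,\ \bar t_m+3N\sqrt L].$$
This set depends on the pilot sample alone and has at most $7\sqrt L/r_n$ points.

Apply Lemma 2, given the pilot sample, with thresholds $\sqrt n\,\mathcal C$. Under (A2b), take $K$ constant and $\tau=0$; here $\Lambda\le C(L+\log n)$. Under (A2a), take $K=Cn^{1/4}$, so that $\tau\le C\tau_n^2$; here $\Lambda\le C\log(e+1/r_n)$. In both cases the bound of Lemma 2 is at most $CN\sqrt n\,r_n$. Since
$$G_c(\|y\|/\sqrt n)=\{F_{\sqrt nc}(y)-F_{\sqrt n(c+\delta)}(y)\}/(\delta\sqrt n),$$
we obtain
$$\max_{a,k}\Big|Q_k(c_a)-\frac aN-\sum_{m<i\le k}(1-b_i)H_{i-1}(c_a)^\top\xi_i\Big|=O_P(Nr_n/\delta)=O_P(N^{-3}). \tag{S.7}$$

*The size of $\rho_j$.* We have $\bar t_i-\bar t_m\ge(i-m)\|\hat\mu\|/(2\sqrt n)$. Put $i_0=12N\sqrt{nL}/\|\hat\mu\|$. By (S.4) and (S.6),
$$\delta\sqrt n\,\|H_i(c_a)\|_1\le\min\{1,\ i_0^2/(i-m)^2\}.$$
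Summing over $i$ gives
$$(\|\hat\mu\|+C\varepsilon)\sum_i\|H_i(c_a)\|_1\le CN\sqrt L/\delta. \tag{S.8}$$

Write $\rho_j(c_a)=\rho_j'+\rho_j''$, where $\rho_j''=\sum_{i\in\mathcal B_j}E_0(zu^\top)H_{i-1}(c_a)$. The $\rho_j'$ are martingale differences with $E_0\|\rho_j'\|^2\le C\ell/(\delta^2n)$. By (S.3) and (S.8),
$$\|\rho_j''\|\le C\ell/(\delta\sqrt n),\qquad\sum_j\|\rho_j''\|\le CN\sqrt L/\delta .$$
Using Doob's inequality and $1/\ell+\sqrt{L/n}\le2r_n^2$, we get
$$\max_{a,k}\Big\|\sum_{j\le k}\rho_j(c_a)\Big\|=O_P(N\sqrt L/\delta),\qquad\frac1\ell\sum_{a,j}\|\rho_j(c_a)\|^2=O_P(N^2r_n^2/\delta^2). \tag{S.9}$$

*The determinants.* Let $\omega_{j+1}$ be the vector of cofactors of the last row, so that
$$\Delta_{j,a}=\omega_{j+1}^\top\{\rho_j(c_a)-\rho_j(c_{a-1})\}.$$
Let $\bar\omega=E_0\omega_{j+1}$. The rows of $\Gamma_{j+1}$ are independent averages of $\ell$ terms, so $E_0\|\omega_{j+1}-\bar\omega\|^2\le C/\ell$. By (S.3), $\bar\omega$ is within $C\varepsilon$ of $(0,\dots,0,1)^\top$.

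The sums $\sum_{j\le k}(\omega_{j+1}-\bar\omega)^\top\rho_j(c_a)$ form a martingale with values indexed by $a$. Its predictable variation is controlled by the second part of (S.9). By Lenglart's inequality, its maximum is $O_P(Nr_n/\delta)=O_P(N^{-3})$.

By the first part of (S.9), replacing $\bar\omega$ by $(0,\dots,0,1)^\top$ costs
$$O_P(\varepsilon N\sqrt L/\delta)=O_P(N^{3/2}r_n/\delta)=O_P(N^{-5/2}).$$
The last entry of $\rho_j(c_a)$ is $\sum_{i\in\mathcal B_j}H_{i-1}(c_a)^\top\xi_i$. At most $2d\ell$ test patients receive no bet, and they contribute $O_P\{\ell/(\delta\sqrt n)\}=O_P(N^{-4})$ to the sum in (S.7).

*Conclusion.* Run Step 4 with every $\chi_j$ set to $1$. By (S.7) and the preceding estimates, uniformly in $j$ and $a$,
$$M_{j,a}=N^{-2}+(1-1/N)\{Q_i(c_a)-Q_i(c_{a-1})\}+o_P(N^{-2}), \tag{S.10}$$
where $i$ is the last patient of $\mathcal B_j$. For the final vector, (S.10) also holds with $i=n$.

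The term in braces is nonnegative. Also $2\bar\Delta=N^{-2}/2$ for large $n$, because $\ell/(\delta\sqrt n)=O(N^{-4})$. So, with probability tending to one, every $\chi_j$ does equal $1$ and (S.10) describes the actual procedure.

The bins with $Q_n(c_a)=Q_n(c_{a-1})$ then have total mass at most $2/N$. For any other bin, $Q_n(c_a)>0$ and $Q_n(c_{a-1})<1$. Since $t_n^*$ involves no multipliers, (S.6) gives $c_a<t_n^*+\delta$ and $c_{a-1}>t_n^*-2\delta$. Therefore
$$a/N\ge Q_m(t_n^*+\delta),\qquad(a-1)/N\le Q_m(t_n^*-2\delta),$$
which proves the lemma. ∎

### S5. Proofs of Theorems 2 and 3

By passing to subsequences, we may treat two cases separately.

*Strong signals: $\sqrt n\|\mu\|>N\sqrt L$.* By (S.3)–(S.5), both $t_n^*$ and $T_n$ equal $\sqrt n\|\mu\|\{1+o_P(1)\}$. On the other hand,
$$E^*t_m^*\le\theta\sqrt n\|\hat\mu\|+C\Theta=o_P(\sqrt n\|\mu\|),$$
and $w$ and $\delta$ are $o(\sqrt n\|\mu\|)$. Markov's inequality, (S.6) and Lemma 3 give $\hat P\to0$ and $P^\circ\to0$. This proves both theorems in this case.

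*Moderate signals: $\sqrt n\|\mu\|\le N\sqrt L$.* Let $\tilde S_i^*$ be $n_m\mu$ plus the sum (2.2) formed from the centered scores $\zeta_j-\mu$. Then
$$Z_m^*-\tilde S_m^*=\mu\sum_{j>m}\{b_j(1+sg_j)-1/N\},$$
which has expected norm at most $\sqrt n\|\mu\|$. Together with (S.5), this gives
$$n^{-1/2}E^*\|S_m^*-\tilde S_m^*\|+|T_n-t_n^*|+\big|T_n-\|Z_n^*\|/\sqrt n\big|=o_P(\delta). \tag{S.11}$$

**Theorem 2.** The vector $n^{-1/2}\sum_j(\zeta_j-\mu)$ is approximated by $Z$ uniformly over rectangles. Under (A2a) this is Lindeberg's theorem. Under (A2b) it is (F3), after rescaling the coordinates, because $wL/\sqrt n\le w\delta\to0$. By (F4), each $\Psi_t$ varies by $o(1)$ over intervals of length $O(\delta)$.

Take any deterministic sequence $c\in\delta\mathbb Z$. The function $G_c$ is $1/\delta$-Lipschitz, so (S.11) gives
$$Q_m(c)=E^*G_c(\|\tilde S_m^*\|/\sqrt n)+o_P(1).$$
Apply Lemma 2 to the centered scores, given the pilot sample, with the two thresholds $\sqrt nc$ and $\sqrt n(c+\delta)$. Then apply $E_0$. The martingale transform has conditional mean zero, so
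$$Q_m(c)=E_0\,G_c\Big(\Big\|n^{-1/2}\sum_{j\le n}(\zeta_j-\mu)+\theta\sqrt n\mu\Big\|\Big)+o_P(1).$$

The $\sigma$-field $\mathcal F_0$ reveals an expected fraction $\theta\to0$ of the patients. By (F5), $E_0$ may therefore be replaced by $E$ at a cost of $o_P(1)$. Hence $Q_m(c)=1-\Psi_\theta(c)+o_P(1)$.

Apply this at lattice points next to finitely many quantiles of $\Psi_\theta$, and use monotonicity. The approximation is then uniform in $c\in\mathbb R$. Lemma 3 and (S.11) yield
$$\hat P=1-\Psi_\theta(T_n)+o_P(1).$$

It remains to remove the shift $\theta$. The map $t\mapsto\Psi_t(c)$ is even, and it is log-concave by (F1). Therefore
$$\Psi_0\ \ge\ \Psi_\theta\ \ge\ \Psi_0^{1-\theta}\Psi_1^\theta\ \ge\ \Psi_0\Psi_1^\theta .$$
By (S.11) and the normal approximation, $\Psi_1(T_n)$ is asymptotically uniform. Thus $\Psi_1(T_n)^\theta\to1$ in probability, and $\Psi_\theta(T_n)-\Psi_0(T_n)\to0$. ∎

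**Theorem 3.** Consider a coordinate at which $|\mu_k|=\|\mu\|$. By (S.11), $t_n^*\ge\sqrt n\|\mu\|-o_P(\sqrt L)$.

The vector $\tilde S_m^*/\sqrt n$ is the sum of three terms. The first is $\theta\sqrt n\mu$. The second is the normalized sum of the centered pilot and reference scores, whose norm is $O_P(\sqrt{\theta L})$ by (F2). The third is conditionally normal. By (F2) again, its largest variance is
$$\max_k\frac{s^2}n\sum_{j>m}b_j(\zeta_{jk}-\mu_k)^2\le\bar\sigma^2+O_P(\sqrt{NL/n}).$$
A union bound and (S.11) give
$$P^*\big\{t_m^*>\theta\sqrt n\|\mu\|+(1+\eta/2)\bar\sigma\sqrt{2\log p}\big\}\to0$$
in probability. With probability tending to one, $t_n^*-3\delta$ exceeds this threshold. Lemma 3 and (S.6) give $\hat P\to0$. ∎

### S6. Proofs of Theorems 4 and 5

**Theorem 4.** If $J\supseteq J_0$, then $\tilde P_J\ge\hat P_{J_0}$, which is uniform by Theorem 1. This proves (i).

For (ii), note that the population regression of $R$ on $W(1,X^\top)$ has the unique coefficients $(\alpha_0,\beta_0)$. So $\mu\ne0$ for every set $I\not\supseteq J_0$, and Theorem 2 gives $\hat P_I\to0$. This covers all subsets of a set $J\not\supseteq J_0$ and all proper subsets of $J_0$. Applying Theorem 2 to $J_0$ completes the proof. ∎

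**Theorem 5.** Let $\lambda_J=(\alpha_0,\beta_{0,J}^\top)^\top$. Then
$$Y-W\tilde X_J^\top\lambda_J=h_0(X)+\tilde q(X)\tilde X_J^\top\lambda_J+\epsilon .$$
Subtract the projection of the first two terms on the right onto the span of $f$. This leaves $r(X)+\epsilon$, with $r$ orthogonal to $f$.

If $h_0$ lies in the span of $f$, then $r=0$. If $\tilde q=q_0$, then $r(X)$ is orthogonal to $W$ and $WX$. In either case $H_0$ holds, and Theorem 1(i) applies. ∎
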